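# On the Hardness of Optimal Implementations of Tree Automata in Recursive Neural Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— In this paper we study the problem of finding the smallest recursive neural network that implements a given frontier-to-root tree automaton with output (FRAO). We show that the minimum number of threshold units is NP-hard to compute, and to approximate within some factor $1+\varepsilon$, under randomized reductions. The automaton is given by its complete table, and nothing is assumed about the number of layers, the real weights, or the encodings. The result also holds for every fixed number of layers, and already for finite-state automata and recurrent networks. If the $m$ states must be encoded with $\lceil\log m\rceil$ bits, the hardness extends to every constant factor and, under a stronger assumption on 3SAT, to the factor $2^{(\log m)^{1-\varepsilon}}$. We also prove the conjecture of Gori, Küchler, and Sperduti that their optimal coding problem is NP-complete. As a corollary of the constant-factor result, minimum-length state assignment for general sequential circuits is hard to approximate.**

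***Index Terms*—Automata implementation, circuit minimization, node complexity, recursive neural networks, state assignment, tree automata.**

## I. Introduction

The number of neurons needed to implement an automaton has mostly been studied for the worst automaton of a given size. For finite-state automata (FSA) see Alon *et al.* [2], Indyk [3], and Horne and Hush [4]. Gori, Küchler, and Sperduti [1] extended the analysis to trees. They also observed that the size of their three-layer network depends on the encoding of the states, and conjectured that choosing the best encoding is NP-complete.

Behind this conjecture lies a question that does not depend on any construction: given an automaton, can one determine how many neurons it needs? There are two reasons to ask.

1) *Knowledge Injection:* a designer has one particular automaton, for which a worst-case bound may be far too large. The corresponding problem in logic synthesis, *state assignment*, goes back at least to Hartmanis [5]; see also [6]. NP-completeness is known for satisfying the encoding constraints that arise in two-level design [7]. Hardness results for training or minimizing networks of fixed shallow depth are also known [8], [9]. These results leave open what a deeper network with a different encoding could achieve.
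2) *Circuit Minimization:* to prove hardness, one must exclude all small networks of every depth. For Boolean functions given by complete truth tables, no unconditional NP-hardness proof has been published (see [10], and [11] for a conditional one). Hardness under randomized reductions is known for functions with many outputs [12] and for partial functions [13]. Our automata have a single output bit and are completely specified.

Our main result, Theorem IV.1, is that the node complexity of a given automaton is NP-hard to approximate within a fixed factor. The reduction produces an automaton that memorizes a long record and later reports one requested bit of it. A network must hold the record in its state, at one bit per unit. If a given constraint system is satisfiable, a fixed fraction of the record can be recomputed from the weights, which saves units. Otherwise no network can save much more than half as many.

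The closest earlier work is that of Hirahara [13]. From it we take the idea of attaching random tables to the variables of a constraint system and combining them by parities, so that a small program can profit only from tables that encode a solution. His instances depend on leaving most function values unspecified. Here that role is played by the limited capacity of the state. We also have to deal with real weights, and to make the same units serve as state and as memory.

Section II fixes the model. Section III proves the conjecture of [1]. Section IV contains the main result and its counterpart for state codes of minimum length. Section V obtains a much larger gap for such codes under a stronger assumption.

## II. Background

### A. Tree Automata

An FRAO of maximum rank $N$ has a set $\mathcal U$ of $l$ labels, a set $\mathcal X$ of $m$ states, a frontier state $x_f$, a transition function $\delta:\mathcal X^N\times\mathcal U\to\mathcal X$, and an output function $\omega$ on the same domain. Empty subtrees receive $x_f$. Every other vertex receives its state and output by applying $\delta$ and $\omega$ to its label and the states of its children. As the input of an algorithm, an FRAO is given by the full tables of $\delta$ and $\omega$.

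All automata constructed below have rank one, so we describe their inputs as words read from the frontier. Logarithms are to base two.

### B. Recursive Neural Networks

A *unit* outputs one if a real affine function of its inputs is nonnegative, and zero otherwise. A *recursive network* is an acyclic circuit of units, evaluated once at each vertex. It receives the code of the label and the *state words* of the children. Designated units form the new state word and the output. Empty subtrees have a fixed state word.

The network *implements* an FRAO if the two produce the same outputs on every tree. Thus a state may be represented by many words. The network has *one layer* if no unit feeds another at the same vertex, as in [1, (5), (6)].

The results of Sections IV and V extend from rank one to every fixed rank. Let the automaton ignore all children but the first. The constructions then use zero weights for the other children, and the lower bounds use trees in which those children are empty.

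### C. Encodings and Node Complexity

*Definition 1:* The *node complexity* $z(\mathcal A)$ is the least number of units in any implementation of $\mathcal A$, with any code for the labels. If the labels are given as words of $\lceil\log l\rceil$ bits, then $\hat z(\mathcal A)$ is the least number of units in an implementation that reads these words and assigns one word of $\lceil\log m\rceil$ bits to each state.

The second measure corresponds to the encoding in [1, Sec. II-C]. For the first, note that under any code a label merely supplies a bias to each unit. The usual one-hot code allows arbitrary biases, so it is always optimal.

We call two properties *NP-hard to separate* if a randomized polynomial-time algorithm maps every satisfiable formula to an instance with the first property, and maps every unsatisfiable formula, with probability at least $2/3$, to an instance with the second. A polynomial-time test that separates them would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

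## III. The Optimal Coding Problem

Let $l$ and $m$ be powers of two, and fix binary codes for the labels. A state assignment turns $\delta$ and $\omega$ into $\log l+\log m$ Boolean functions $\mathcal F_j$. An ordering of the input bits turns their arguments into integers. Let $I_j$ be the number of maximal intervals on which $\mathcal F_j=1$. The telescopic construction [1, Th. III.2], [14] computes $\mathcal F_j$ with $O(\sqrt{I_j}+1)$ units.

*Definition 2 (decision form of [1, Def. 3]):* Given an FRAO and an integer $K$, the *optimal coding problem* asks whether some state assignment and some ordering of the input bits achieve $\sum_j\sqrt{I_j}\le K$.

*Theorem III.1 (Optimal Coding):* The optimal coding problem is NP-complete under deterministic reductions, even for minimal automata of rank one.

*Proof:* For a given assignment and ordering, $K-\sum_j\sqrt{I_j}$ is an algebraic integer of degree at most $lm$. Its conjugates have modulus at most $M=|K|+\log(lm)\sqrt{lm^N}$. It is therefore zero or of modulus at least $M^{-lm}$. Polynomial precision determines its sign, so the problem is in NP.

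For hardness we reduce from Hamiltonian path, as Kou [15] did for consecutive block minimization. Take a connected graph with $n\ge2$ vertices and edge set $E$. Add isolated vertices until their total number is a power of two, $m<2n$. The vertices are the states. Put
$$\mu=64m^6,\qquad l=(\mu m^2)^2,\qquad A=2|E|-n+1.$$
The labels are all words of $\log l$ bits. There are $\mu m^2$ labels of the form $ww$. Assign $\mu$ of these to each edge and one to each state, using no label twice.

The label of a state $x$ leads to $x$, and all other labels lead to $x_f$. Output bit $\mathcal F_0$ is the parity of the label. Output bit $\mathcal F_1$ is one exactly when the label is assigned to the current state or to an edge containing it. The other output bits are zero. All states are reachable and distinguishable.

Suppose first that the state bits are the least significant input bits. Each label then occupies a block of $m$ consecutive integers. The parity changes fewer than $l/2+l/8+\cdots=2l/3$ times. Hence $I_0$ equals a number $I^*\le l/3+1$ that is independent of all remaining choices.

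Incrementing an integer changes exactly one bit from zero to one. Passing from $ww$ to $w'w'$ changes an even number of bits in this way. Thus no two assigned labels have adjacent blocks, and
$$I_1=m+\mu(2|E|-a),$$
where $a$ counts the edges between consecutive states. We have $a\le n-1$, and equality is attainable exactly when the original graph has a Hamiltonian path. Each next-state bit has at most $m+1$ intervals, so these bits together cost at most $m^2$.

With a Hamiltonian path we can therefore achieve a cost of at most
$$U=\sqrt{I^*}+\sqrt{m+\mu A}+m^2.$$
Since $m+\mu(A+1)\le\mu m^2$, replacing $A$ by $A+1$ increases the middle term by at least $\sqrt\mu/(2m)=4m^2$. Without a Hamiltonian path the cost is thus at least $U+3m^2$.

Now suppose that the lowest label bit has position $s<\log m$, counting from zero. There are $lm/2^{s+1}\ge l$ increments that flip exactly the bits $0,\ldots,s$, and each changes the parity. Hence $I_0\ge l/2$, and the cost is at least
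$$\sqrt{l/2}>\sqrt{l/3+1}+10m^4\ge U+2.$$
Any integer $K$ with $U\le K<U+2$ completes the reduction. □

This theorem concerns the cost of one construction. We now turn to the size of the best possible network.

## IV. Hardness of the Node Complexity

### A. Background Knowledge

A *projection game* consists of a bipartite graph $(V,E)$, a set $\Sigma$ of colors, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A coloring $\sigma$ satisfies $e=(v,w)$ if $\pi_e(\sigma(v))=\sigma(w)$. The *value* of the game is the largest fraction of edges satisfied by one coloring.

*Lemma 1 ([16]–[18]):* For every $\gamma>0$ there is a finite $\Sigma$ for which it is NP-hard to distinguish games of value one from games of value at most $\gamma$. The graph may be taken to be regular.

The usual statement gives a graph that is regular on each of its sides $V_1,V_2$. Replace each left vertex by $|V_2|$ copies and each right vertex by $|V_1|$ copies, joining all copies of adjacent vertices. This makes the graph regular and preserves the value.

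*Lemma 2 (Cover [19]):* A unit with $k$ inputs realizes at most $2M^k$ functions on any set of $M$ points.

*Lemma 3 (Lupanov [20]; see [1, Lemma 1]):* For fixed $y$ and all large $x$, every function $\{0,1\}^x\to\{0,1\}^y$ is computed by $O\big(\sqrt{y2^x/(x-\log y)}\big)$ units, where the implied constant is absolute.

### B. Records That Are Hard to Compress

Fix an integer $g\ge1$, and take a game from Lemma 1 with $\gamma=2^{-15}g^{-2}$. Throughout, the game is assumed to be large relative to all constants. Let $n=|V|$. Let $R$ and $J$ be the least powers of two with $R\ge8|\Sigma|^2$ and $J\ge|E|^3$, and put
$$H=nJR,\qquad \kappa=|\Sigma|(2R+1).$$
Thus $R$ and $\kappa\ge17$ are constants. For each vertex $v$ and color $a$, independently choose a uniformly random table
$$f_{v,a}:\mathbb Z_J\to\{0,1\}^R.$$
We write $f$ for the whole collection, and call each $f_{v,a}(i)$ an *entry*.

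Fix an even integer $\lambda\le J$. A *header* is a triple $\xi=(e,i,i')$ with $e=(v,w)\in E$ and $i,i'\in\mathbb Z_J$. A *record* for $\xi$ consists of $\lambda$ *cells*, numbered $j=0,\ldots,\lambda-1$. For each color $a$, cell $j$ contains an arbitrary *key* $k_{a,j}\in\{0,1\}^{2R}$ and the *check bit*
$$\big\langle k_{a,j},\ \big(f_{v,a}(i+j),\,f_{w,\pi_e(a)}(i'+j)\big)\big\rangle\bmod2. \tag{1}$$
A record has $L=\kappa\lambda$ bits. A *random record* is obtained by choosing the header and the keys uniformly.

Suppose that $\sigma$ satisfies every edge. In each cell, the check of color $\sigma(v)$ then involves only the table
$$F(v,i)=f_{v,\sigma(v)}(i), \tag{2}$$
which has $H$ bits. Deleting that check gives a *short cell* of $\kappa-1$ bits. A circuit of constant size restores it from the short cell, $\sigma(v)$, $F(v,i+j)$, and $F(w,i'+j)$. So $H$ stored bits allow $\lambda$ bits to be dropped from every record.

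The next lemma will show that, for a game of small value, even about $gH$ stored bits give no comparable saving.

*Lemma 4 (Incompressibility):* Let the game have value at most $\gamma$. For each header fix a set $S_\xi\subseteq\{0,1\}^L$, independently of $f$, such that
$$\mathbb E_\xi|S_\xi|\le2^{L-\lambda/2-4}. \tag{3}$$
Call $f$ *exceptional* if a random record belongs to the set $S_\xi$ of its header with probability greater than $1/2$. Then $f$ is exceptional with probability less than $2^{-gH}$.

*Proof:* Suppose that the exceptional collections form a set $\mathcal E$ of density at least $2^{-gH}$. We begin with the restriction argument of [21]. Choose a maximal set $P$ of entries to which some assignment has probability at least $2^{-R|P|/2}$ within $\mathcal E$. The empty set qualifies, so $P$ exists. The same probability is at most $2^{gH-R|P|}$, whence
$$|P|\le2gnJ.$$
Let $\mathcal E'$ consist of the members of $\mathcal E$ with this assignment. By maximality, for every set $Q$ of entries outside $P$ and every assignment $\beta$,
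$$\Pr_{f\in\mathcal E'}[f_Q=\beta]\le2^{-R|Q|/2}. \tag{4}$$

Call a check *exposed* if both of its entries lie in $P$. Call a header *good* if at most $\lambda/4$ of its checks are exposed. We claim that at least $3/4$ of the headers are good.

Let $p_{v,a}$ be the fraction of the entries of $f_{v,a}$ that lie in $P$, and let $p_v=\sum_ap_{v,a}$. By regularity, $p_v+p_w$ has mean at most $4g$ over the edges. Hence at least $7/8$ of the edges are *light*, meaning that $p_v+p_w\le32g$.

Color the vertices independently, giving each $v$ with $p_v\le32g$ the color $a$ with probability at least $p_{v,a}/(32g)$. The expected fraction of satisfied edges is at most $\gamma$. Therefore
$$\mathbb E_e\Big[\mathbf 1_{e\text{ light}}\sum_ap_{v,a}\,p_{w,\pi_e(a)}\Big]\le(32g)^2\gamma=\frac1{32}.$$
Since $i$ and $i'$ are independent and uniform, the expected number of exposed checks for a given edge is $\lambda\sum_ap_{v,a}p_{w,\pi_e(a)}$. By Markov's inequality, at most $1/8$ of the headers have a light edge and are not good. This proves the claim.

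Fix a good header. Let $\nu$ be the distribution of the record when the keys are uniform and $f$ is uniform in $\mathcal E'$. Draw $f,f'$ independently from $\mathcal E'$, and let $A$ count the checks for which they agree on both entries. Given common random keys, each other check takes the same value under $f$ and $f'$ with probability $1/2$, independently. Hence
$$\sum_y\nu(y)^2=2^{-L}\,\mathbb E\,2^A.$$

Since $\lambda\le J$, an entry occurs in at most $|\Sigma|$ checks. Any $t$ unexposed checks thus involve at least $t/|\Sigma|$ entries outside $P$. By (4), all $t$ contribute to $A$ with probability at most $2^{-4|\Sigma|t}$. Summing over all sets of unexposed checks gives
$$\mathbb E\,2^A\le2^{\lambda/4}\big(1+2^{-4|\Sigma|}\big)^{\lambda|\Sigma|}\le2^{\lambda/4}e^{\lambda/16}\le2^{\lambda/2}.$$
By the Cauchy–Schwarz inequality, $\nu(S_\xi)\le\big(|S_\xi|\,2^{\lambda/2-L}\big)^{1/2}$.

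Now average over all headers, using (3) and the concavity of the square root. For $f$ uniform in $\mathcal E'$, a random record lies in its set with probability at most $1/4+1/4$. This is impossible, because every member of $\mathcal E'$ is exceptional. □

### C. Networks with Arbitrary Encodings

*Theorem IV.1 (Node Complexity):* There is an $\varepsilon>0$ such that, given an FRAO $\mathcal A$ of rank one with binary output and an integer $z$, the following are NP-hard to separate.

1) $\mathcal A$ is implemented by a one-layer network with at most $z$ units and one-hot labels.
2) Every implementation of $\mathcal A$ has more than $(1+\varepsilon)z$ units, whatever its layers, weights, and encodings.

Consequently, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm approximates $z(\mathcal A)$ within $1+\varepsilon$. The same holds when any bound is placed on the number of layers.

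*Proof:* Use Section IV-B with $g=2^{20}$. Let $\rho$ be the least power of two with $\rho^3\ge H$. Let $\lambda$ be the least even integer with $(\kappa-1)\lambda\ge16\rho$. For large games,
$$\lambda\le J,\qquad16\rho\le L\le18\rho,\qquad18L^3\le8\cdot18^4H\le gH.$$

*The automaton.* Choose $f$, and then draw $18L^3$ independent random records. There is a label $u_y$ for each record $y$ drawn, a label $q_p$ for each position $1\le p\le L$, and labels $t_1,\ldots,t_L$. The automaton outputs one exactly when the entire word read so far is
$$u_y\,q_p\,t_1\cdots t_L\quad\text{with }y_p=1. \tag{5}$$
It needs an initial state, one state per record, $L$ counting states, and a sink. Its tables can be written in polynomial time. Put
$$z=L-\lceil3\lambda/4\rceil,\qquad\varepsilon=\frac1{8\kappa},\qquad Z=L-\lambda/2-4.$$
For large $\lambda$ we have $(1+\varepsilon)z\le Z$.

*Games of value at most $\gamma$.* Consider a network with at most $Z$ units, padded to exactly $Z$. Define $\Phi:\{0,1\}^Z\to\{0,1\}^L$ as follows. Start with the units showing the values $x$, read $q_pt_1\cdots t_L$, and let $\Phi(x)_p$ be the last output. If the network implements $\mathcal A$, the range of $\Phi$ contains every record drawn.

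On the $2L$ labels used by $\Phi$, each unit is a threshold function of at most $4L$ Boolean variables. These are the previous values of the units, the current values of earlier units, and a one-hot code of the label. By Lemma 2, all networks together give at most
$$Z\,2^{(16L^2+1)Z}\le2^{17L^3}$$
maps $\Phi$. This family depends neither on $f$ nor on the records.

Fix $\Phi$, and apply Lemma 4 with every $S_\xi$ equal to its range, which has at most $2^Z$ elements. The range contains all the records with probability at most $2^{-gH}+2^{-18L^3}$. By the union bound, an implementation with at most $Z$ units exists with probability at most $2^{1-L^3}$.

*Games of value one.* Fix a satisfying coloring $\sigma$ and the table $F$ of (2). We construct a one-layer network with $L-\lambda+O(\log H)$ units. Since $\lambda=\Theta(H^{1/3})$, this is at most $z$.

Every unit is fed back, and all units start at zero. Each label chooses the bias of every unit, so it can force any unit to zero or one. An acyclic Boolean circuit can be run with one unit per gate: if its inputs stay fixed, it settles after as many steps as its depth.

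A *latch* with $k$ sources is a unit with weight one from each source and weight $k+1$ from itself. With bias $-1$ it is *open* and computes the OR of itself and its sources. With bias $-(k+1)$ it is *closed* and keeps its value. Latches are closed unless stated otherwise.

*a) Memory.* We read $F$ by extracting the digits of large weights, a device familiar from VC-dimension bounds [22]. Pack $F$ into a $\rho\times\rho$ matrix $W$ of $\rho$-bit integers. An address specifies a row, a column, and a group of $R$ digits. Assume that it is held fixed in binary.

A *memory* has $4\rho$ units $P_x,Q_y,G_k,D_k$, with indices from $0$ to $\rho-1$, all initially zero. Unit $P_x$ tests whether $x$ is the addressed row. Each $G_k$ is a latch whose sources are all the $Q_y$. Let $\Delta_y$ be the Hamming distance between $y$ and the addressed column, which is an affine function of the address bits.

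After one step to set the $P_x$, we spend two steps on each of $k=\rho-1,\ldots,0$. In the first, $Q_y$ tests whether
$$\sum_xW_{xy}P_x-\sum_{k'}2^{k'}G_{k'}-2^\rho\Delta_y-2^k\ge0,$$
where the term $-2^k$ is supplied by the label. In the second, $G_k$ is opened.

Only the addressed column can fire, so this is a binary search. At its end the $G_k$ hold the digits of the addressed integer. Unit $D_k$ is the AND of $G_k$ and the test that digit $k$ belongs to the addressed group. Finally, $R$ additional OR gates collect the $D_k$ with equal $k\bmod R$. A lookup takes $2\rho+O(1)$ steps. We use two memories.

*b) Storage.* The network has $(\kappa-1)\lambda=L-\lambda$ *storage units*, one for each bit of each short cell. We cannot afford $8\rho$ further units for the memories, so we place the memories inside the storage.

Divide the storage units into pairs. There are at least $8\rho$ pairs. Let each memory unit be played by one storage unit, its *host*, with at most one host in each pair. Give every storage unit an additional weight $M>0$ from its partner, where $M$ exceeds twice the total modulus of its other weights from units.

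With bias $-M/2$, a storage unit copies its partner regardless of the rest of the network. When all storage units other than hosts are zero, the additional weights contribute nothing to the hosts, and the memories work as in a).

We also provide $\kappa-1$ latches called *collectors*. The sources of the $s$th collector are the partners of the $s$th storage units of all short cells.

*c) Schedule.* The labels act as follows.

1) Label $u_y$ writes the short cells of $y$ into the storage. It writes $v,w,\sigma(v),i,i'$, from the header with which $y$ was drawn, into $O(\log H)$ further latches. It clears the collectors.
2) Label $q_p$ writes into further latches the number $j$ of the cell containing position $p$, and the offset of $p$ in that cell. It makes the partners of the units of short cell $j$ copy them, and forces all other storage units to zero.
3) Label $t_1$ opens the collectors and forces all storage units to zero. The collectors now hold short cell $j$.
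4) The remaining labels keep the storage units other than hosts at zero. While the hosts are also kept at zero, a circuit of $O(\log H)$ gates computes the addresses of $F(v,i+j)$ and $F(w,i'+j)$. The two memories then read these entries. A circuit of constant size restores the cell and delivers $y_p$ to an *answer unit*.

Step 4) takes $2\rho+O(\log H)$ labels, so the answer is stable before $t_L$ is read.

*d) Other words.* Give the labels $u_y$, $q_p$, and $t_s$ the numbers $1$, $2$, and $s+2$, respectively. Each label writes its number in binary into $O(\log L)$ *counter* units. Under a label numbered $r$, one *alarm* unit fires if the previous counter value is at least $r$, and another fires if it is at most $r-2$. Large self-loops keep an alarm on forever. Both alarms are off exactly when the numbers read so far are $1,2,3,\ldots$ in order.

The output unit is forced to zero by all labels except $t_L$. Under $t_L$ it tests that the answer is one, both alarms are off, and the counter equals $L+1$. This is a conjunction of literals, so one unit suffices. The network outputs one exactly on the words (5), and it has $O(\log H)$ units outside the storage. □

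### D. Networks with State Codes of Minimum Length

For $\hat z$ we obtain every constant factor, with particularly simple automata.

*Definition 3:* Let $X\subseteq\{0,1\}^d$ be nonempty. The *register* $\mathcal R(X)$ has state set $X$ and an arbitrary frontier state. For $x\in X$, the label $0x$ leads to $x$ and outputs zero. For $w\in\{0,1\}^d$, the label $1w$ keeps the current state $x$ and outputs $\bigvee_p(w_p\wedge x_p)$.

A register is minimal and strongly connected, and its labels have $d+1=\lceil\log l\rceil$ bits. Suppose that an encoder maps $X$ to words of $b\le d$ bits and a decoder inverts it. These two circuits and $O(d)$ further gates implement $\mathcal R(X)$ with a $b$-bit state assignment.

Conversely, a network with $b$ state bits defines a map $\Phi:\{0,1\}^b\to\{0,1\}^d$. Its $p$th coordinate is the output under the label $1w$, where $w$ is the $p$th unit vector. If the network implements $\mathcal R(X)$, the range of $\Phi$ contains $X$. Let $\mathcal P$ be the family of these maps over all networks with at most $Z$ units and all label codes. It depends only on $b$, $d$, and $Z$. Networks with fewer state bits are included by adding unused inputs.

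*Lemma 5:* Let $b\le d\le Z$.

1) $|\mathcal P|\le2^{6Z^2d}$.
2) If $0<\eta<1$ and $Z\ge26/\eta$, there is a subfamily $\mathcal Q$ of at most $Z^{15Z^2}$ maps such that every member of $\mathcal P$ differs from some member of $\mathcal Q$ on at most $\eta2^b$ arguments.

*Proof:* Code the $d$ relevant labels one-hot. Each unit then has at most $3Z$ inputs. Apply Lemma 2 to the units in order. On any $s$ state words, the members of $\mathcal P$ have at most
$$Z\big(2(ds)^{3Z}\big)^Z\le(2ds)^{3Z^2} \tag{6}$$
different restrictions. Taking $s=2^b$ gives 1).

For 2) we use Dudley's sampling argument [23]. Let $\mathcal Q$ be a maximal subfamily whose members pairwise differ on more than $\eta2^b$ arguments. Draw $s=\lceil12Z^2d/\eta\rceil$ random words. Since $|\mathcal Q|^2e^{-\eta s}<1$, some outcome distinguishes all pairs. Now (6) and $2ds\le26Z^4/\eta\le Z^5$ give the bound. □

*Theorem IV.2 (Minimum-Length Codes):* Fix $\alpha\ge1$ and an integer $c\ge0$. Given a register $\mathcal A$ with $m$ states and an integer $z$, the following are NP-hard to separate.

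1) $\hat z(\mathcal A)\le z$.
2) Every implementation with at most $\lceil\log m\rceil+c$ state bits has more than $\alpha z$ units, whatever its label code.

*Proof:* Use Section IV-B with $\lambda=2c+12$ and a constant $g$ to be chosen below. Write headers with $h=\lceil\log|E|\rceil+2\log J$ bits, so that there are more than $2^{h-1}$ of them. Put $d=1+h+L$ and $b=d-\lambda$, and define
$$Y=\{0\xi y: y\text{ is a record for }\xi\},\qquad X=Y\cup\{1w0^\lambda:w\in\{0,1\}^{b-1}\}.$$
Then $2^{d-2-\lambda|\Sigma|}\le|Y|\le2^{b-1}$. Thus $\mathcal A=\mathcal R(X)$ has $\lceil\log m\rceil=b$. Its tables have polynomial size, because $L$ is now constant.

Suppose that the game has value one. Encode an element of $Y$ by shortening its cells, and any other state by dropping its last $\lambda$ bits. Computing $v,w,\sigma(v)$ from $e$ takes $O(|E|)$ units. Decoding also needs $2\lambda$ lookups in $F$, for which we use Lemma 3. Everything else takes $O(\log H)$ units. The lookups dominate, so for large games
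$$\hat z(\mathcal A)\le z:=\big\lceil C\lambda\sqrt{H/\log H}\big\rceil,$$
where $C$ is an absolute constant.

Suppose that the game has value at most $\gamma$. Apply Lemma 5 with $b+c$ state bits and
$$Z=\big\lfloor\tfrac14\sqrt{gH/\log H}\big\rfloor,\qquad\eta=2^{-\lambda|\Sigma|-4}.$$
Note that $\eta2^{b+c}\le|Y|/4$. If there is an implementation with at most $Z$ units and at most $b+c$ state bits, then some map in $\mathcal Q$ has at least $3/4$ of $Y$ in its range.

For a fixed map in $\mathcal Q$, let $S_\xi$ consist of all $y$ such that $0\xi y$ is in its range. Then
$$\mathbb E_\xi|S_\xi|\le2^{b+c-h+1}=2^{L-\lambda/2-4}.$$
By Lemma 4, this range contains $3/4$ of $Y$ with probability less than $2^{-gH}$. Since $|\mathcal Q|\le2^{15gH/16}$, such an implementation exists with probability at most $2^{-gH/16}$. Choosing $g\ge(8C\lambda\alpha)^2$ makes $Z\ge\alpha z$. □

*Corollary 1:* Consider completely specified FSA with given label codes, implemented by circuits of fan-in two with a $\lceil\log m\rceil$-bit state assignment. The least number of gates, over all assignments and circuits, is NP-hard to approximate within every constant factor under randomized reductions.

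*Proof:* Use the same registers. By Shannon's bound [24], a function of $x$ bits needs $O(2^x/x)$ gates per output. Value one therefore gives $O(\lambda H/\log H)$ gates. For $Z\ge d$, circuits with $Z$ gates define at most $Z^{O(Z)}$ maps $\Phi$. For value at most $\gamma$, Lemma 4 and the union bound thus give $\Omega(gH/\log H)$ gates with high probability. Both implied constants are absolute, and $g$ is arbitrary. □

## V. Can the Gap Be Made Larger?

For $\hat z$ the gap can be made almost polynomial under a stronger assumption. The *density* of a set of $k$ vertices is the number of edges it spans divided by $\binom k2$.

*Lemma 6 (Manurangsi [25, Th. 1 and its proof]):* Fix $0<\varepsilon<1$. Consider the task of distinguishing $n$-vertex graphs with a $k$-clique from those in which every $k$ vertices have density at most $2^{-(\log n)^{1-\varepsilon}}$. A polynomial-time test yields, by a deterministic reduction, an algorithm for 3SAT on $t$ variables with running time $O(2^{t^{1-\beta}})$ for some $\beta>0$.

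*Theorem V.1 (Almost Polynomial Gap):* Assume that 3SAT has no bounded-error randomized algorithm with running time $O(2^{t^{1-\beta}})$ for any $\beta>0$. Then, for every $0<\varepsilon<1$, no polynomial-time algorithm approximates $\hat z(\mathcal A)$ within $2^{(\log m)^{1-\varepsilon}}$, even for registers.

*Proof:* Take an instance of Lemma 6 with parameter $\varepsilon/2$, edge set $E$, and $k\ge2$. Put
$$\Delta=2^{(\log n)^{1-\varepsilon/2}},\qquad r=\lceil\log n\rceil+1,\qquad d=2r+1.$$
Let $K$ be the power of two with $k/4<K\le k/2$. We may assume $2|E|\ge K^2$, since otherwise there is no $k$-clique.

Give the vertices distinct, uniformly random *names* in $\{0,1\}^r$. A *hole* is a concatenation of the names of two adjacent vertices, in either order. Let
$$X=\{0y:y\in\{0,1\}^{2r}\text{ is not a hole}\}\ \cup\ \{1\,i\,i':0\le i,i'<K\},$$
where $i$ and $i'$ are written with $r$ bits each. There are between $K^2$ and $2^{2r-2}$ holes. Hence $\mathcal R(X)$ has $\lceil\log m\rceil=2r$.

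Suppose that there is a $k$-clique, and choose two disjoint lists of $K$ vertices in it. Encode $0y$ by $y$. Encode $1\,i\,i'$ by the name of vertex $i$ of the first list followed by the name of vertex $i'$ of the second. This word is a hole, so the assignment is injective.

The encoder and decoder must test membership in the lists and translate between names and indices. This involves $O(r)$ Boolean functions, each with at most $K$ ones and hence at most $K$ intervals. The telescopic construction gives $\hat z=O(\sqrt k\log n)$.

Suppose instead that every $k$ vertices have density at most $1/\Delta$. By averaging, any $s$ vertices span at most $\max(s,k)^2/(2\Delta)$ edges. For large $n$, spanning $K^2/2$ edges therefore requires more than $k\sqrt\Delta/4$ vertices.

Put $Z=\big\lfloor(k\sqrt\Delta/(48d))^{1/2}\big\rfloor$, which is at least $d$ for large $n$. Fix a map $\Phi\in\mathcal P$ with $2r$ state bits whose range contains all $K^2$ states beginning with one. The range has at most $2^{2r}$ elements, so it omits at least $K^2$ words $0y$. Let $T$ be the set of $r$-bit halves of all such $y$. This set depends only on $\Phi$.

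If the range contains $X$, then every omitted $y$ is a hole. Thus $T$ consists of names of vertices that span at least $K^2/2$ edges, and so $|T|>k\sqrt\Delta/4$. A fixed set $T$ consists entirely of names with probability at most $(n/2^r)^{|T|}\le2^{-|T|}$. By Lemma 5,
$$\Pr[\hat z\le Z]\le2^{6Z^2d-k\sqrt\Delta/4}\le2^{-k\sqrt\Delta/8}.$$

The two cases differ by a factor $\Omega(\Delta^{1/4}/\log^{3/2}n)$. Since $\log m=\Theta(\log n)$, this eventually exceeds $2^{(\log m)^{1-\varepsilon}}$. An approximation algorithm would give a randomized test for Lemma 6, contrary to the assumption. □

## VI. Conclusion

The optimal coding problem of [1] is NP-complete, and its difficulty is not peculiar to the telescopic construction. Determining the size of the best network for a given automaton remains hard when all depths, weights, and encodings are allowed. Table I collects the results.

**TABLE I.** Hardness of minimizing implementations of an automaton with $m$ states.

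| Quantity | Excluded in polynomial time | Assumption |
|---|---|---|
| Telescopic cost $\sum_j\sqrt{I_j}$ | exact minimization | $\mathrm P\ne\mathrm{NP}$ |
| $z(\mathcal A)$, with or without a bound on the layers | some factor $1+\varepsilon$ | $\mathrm{NP}\not\subseteq\mathrm{BPP}$ |
| $\hat z(\mathcal A)$, or its analog for fan-in two | every constant factor | $\mathrm{NP}\not\subseteq\mathrm{BPP}$ |
| $\hat z(\mathcal A)$ | factor $2^{(\log m)^{1-\varepsilon}}$ | that of Theorem V.1 |

Several questions remain. Our alphabets grow with the instance, and we do not know whether the problem is hard over a fixed alphabet. Theorem IV.1 uses the freedom to give each label its own input weights, so it does not settle circuit minimization for ordinary truth tables. We also do not know whether $z(\mathcal A)$ is NP-hard to approximate within every constant factor. Finally, the lower bounds rely on each unit holding one bit, and sigmoid networks with real-valued states would need a different argument.
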